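# Solution uniqueness in positive semi-definite matrix completion: positivity suffices at the information limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many more measurements are needed to identify a low-rank matrix when the rank constraint is dropped and only positivity is kept. We study noiseless completion of a rank-$r$ positive semi-definite (PSD) matrix in $\mathbb R^{n\times n}$, whose diagonal is known and whose other entries are revealed in random order. We assume only that its $r\times r$ principal minors are nonzero. For $r\le c\log n/(\log\log n)^2$, the answer is *none*. With high probability, the PSD feasible set becomes a singleton at the very entry that makes the rank-$r$ completion unique. For every $r$, $O(n\log n+nr\log^2(2r))$ entries suffice, with no dependence on coherence or condition number. Without any assumption on the minors, $O(nr\log^2(2r))$ entries determine a principal submatrix on $99\%$ of the rows exactly. The proof rests on a matrix concentration inequality that trades the usual $\log n$ factor for the deletion of a few rows.

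## 1 Introduction

This work concerns the role of *regularization* in over-parameterized matrix recovery. When a low-rank matrix is fitted with a square factorization $X=VV^\top$, there are far more parameters than observations. Nevertheless, gradient descent often finds the ground truth, which has been attributed to an implicit bias towards low rank [2, 3].

Geyer, Kyrillidis and Kalev [1] offer another explanation. The factorization forces $X\succeq0$, and there may be only one PSD matrix that fits the data. Their argument treats Wishart measurements, through a change of variables and a restricted isometry property (RIP). They ask for necessary conditions, and for results on less restrictive sensing maps, possibly under incoherence.

Behind these lies a sharper question. A low-rank bias can matter for identification only when the data determine the matrix among low-rank matrices, but not yet among PSD matrices. How long is this window? Bounds with unspecified constants cannot tell.

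We answer this question for matrix completion, the standard sensing map without RIP. We show that, for every matrix in general position with rank up to almost $\log n$, *the window is empty with high probability* (Theorem 1). Both kinds of uniqueness begin when every row has $r$ observed off-diagonal entries. Incoherence is not needed. We also prove exact recovery of most rows of an arbitrary low-rank PSD matrix (Theorem 3), and find the exact time at which a random graph becomes universally rigid (Corollary 1).

**Notation.** We write $|x|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The $i$-th row of $R$ is $R_i$, with $\|R\|_{2,\infty}=\max_i|R_i|$ and $\|R\|_{2,1}=\sum_i|R_i|$. For an index set $S$, $M_S$ is the principal submatrix of a symmetric matrix $M$, and $U_S$ consists of the corresponding rows of an $n\times r$ matrix $U$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in the rank and the matrix.

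### 1.1 Related work

**Uniqueness through positivity.** Besides [1], singleton results are known for dense random maps [4], phase retrieval [5] and quantum tomography [6].

**Matrix completion.** Nuclear norm minimization recovers a matrix of coherence $\mu$ from $O(\mu nr\log(2\mu r)\log n)$ entries [10], improving on [7, 8, 9]. Under incoherence alone, order $\mu nr\log n$ is necessary [7]. When the diagonal is known, a rescaling removes $\mu$ from such bounds, but it does not remove the product $r\log n$. General position lets us replace this product by a sum, up to logarithms of $r$. Guarantees from $O(nr)$ entries, such as [11], give approximate recovery.

**Rigidity of random graphs.** Unique low-rank completion corresponds to global rigidity [12]. Unique PSD completion corresponds to the stronger universal rigidity, which is certified by PSD stress matrices [13, 14]. Lew, Nevo, Peled and Raz [15] prove that, for fixed $d$ and generic points in $\mathbb R^d$, the random graph process becomes globally rigid at minimum degree $d+1$. See [16] for rank-constrained PSD completion, and [17] for arbitrary distinct points on a line. These are the closest earlier results. They exclude competing solutions of the *same* dimension, whereas we exclude solutions of every dimension.

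**Techniques.** We use the rescaling of Barthe and Forster [19, 20], the subspace decomposition of [21], and Gross's golfing scheme [8] with the row norms of [9]. Deleting vertices to restore concentration is familiar for sparse adjacency matrices [23, 24]. Lemma 2 is a version for general block matrices. Its proof combines the Golden–Thompson inequality with a barrier in the spirit of [25].

## 2 Signs and connectivity: the rank-one analog

We first describe the case $r=1$, which suggests the plan of the proof. Let $X^\star=uu^\top$, with all $u_i\ne0$. Regard the observed off-diagonal positions as the edges of a graph.

A PSD matrix that fits the data is the Gram matrix of vectors $v_i$ with $|v_i|=|u_i|$. On an edge, equality in Cauchy–Schwarz forces $v_i/u_i=v_j/u_j$. Hence the PSD solution is unique if the graph is connected. If it is disconnected, flipping the signs on one component gives a second rank-one solution. Finally, a random graph becomes connected when its last isolated vertex disappears [27].

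There are three ingredients. A rescaling removes the sizes of the $u_i$. A giant component determines most of the matrix. The remaining vertices then attach to it. For $r>1$, one edge no longer ties two vectors together, and the main task is to replace the giant component.

## 3 The matrix completion problem for PSD matrices

Let $X^\star=UU^\top$ have rank $r$, where $1\le r<n$ and $U$ has rows $u_1,\dots,u_n\in\mathbb R^r$. We say that $X^\star$ is in *general position* if its $r\times r$ principal minors are nonzero. Equivalently, any $r$ of the $u_i$ are linearly independent. For a graph $G$ on $\{1,\dots,n\}$, the feasible set is
$$\mathcal F(G)=\{X\succeq0:\ X_{ij}=X^\star_{ij}\ \text{ whenever } i=j \text{ or } ij\in G\}.$$
The diagonal is indispensable, since an unobserved diagonal entry can always be increased. Observing it is exactly the condition of [1] that the sensing matrices span a positive definite matrix.

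Fix $X^\star$, and give each pair $ij$ an independent uniform label in $[0,1]$. Let $G_p$ consist of the pairs with label at most $p$. Define:

- $p_{\rm deg}$, the first $p$ at which $G_p$ has minimum degree at least $r$;
- $p_{\rm rank}$, the first $p$ at which $X^\star$ is the only matrix of rank at most $r$ in $\mathcal F(G_p)$;
- $p_{\rm psd}$, the first $p$ at which $\mathcal F(G_p)=\{X^\star\}$.

**When positivity is sufficient for unique completion.** Our main result is the following.

**Theorem 1.** *There are absolute constants $C,c>0$ such that, for every $X^\star$ in general position, with high probability*
$$p_{\rm deg}\le p_{\rm rank}\le p_{\rm psd}\le\max\Big\{p_{\rm deg},\ \frac{Cr\log^2(2r)}{n}\Big\},$$
*and $np_{\rm psd}\le C(\log n+r\log^2(2r))$. If $r\le c\log n/(\log\log n)^2$, then with high probability*
$$p_{\rm deg}=p_{\rm rank}=p_{\rm psd}.$$

For fixed $r$ and $np=\log n+(r-1)\log\log n+x$, the classical law of the minimum degree [27] then shows that the probability of a singleton tends to $\exp(-e^{-x}/(r-1)!)$.

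**Equivalent reformulation with bounded coherence.** We express uniqueness in a form that depends only on the linear dependencies among the $u_i$.

**Definition 1.** A symmetric matrix $Z$ is *admissible* for $(U,G)$ if it vanishes on the diagonal and on the edges of $G$, and $x^\top Zx\ge0$ whenever $U^\top x=0$. A set $S$ is *locked* if $Z_S=0$ for every admissible $Z$.

If $X\in\mathcal F(G)$, then $X-X^\star$ is admissible. Adding edges keeps a set locked. Locked sets are also unchanged when each $u_i$ is replaced by $d_iTu_i$, with $d_i\neq0$ and $T$ invertible. Indeed, this only replaces an admissible $Z$ by $(d_id_jZ_{ij})$.

**Definition 2.** Vectors $u_1,\dots,u_n\in\mathbb R^r$ are *balanced* if every subspace of dimension $s$, for $0\le s\le r$, contains at most $sn/r$ of them.

Vectors in general position are balanced.

**Lemma 1 (after [19, 20]).** *Balanced vectors can be rescaled as above so that*
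$$\sum_iu_iu_i^\top=\frac nrI,\qquad |u_i|^2\le2\quad\text{for all } i.\tag{1}$$

*Proof.* Put $\Sigma(t)=\sum_ie^{t_i}u_iu_i^\top$ and $f(t)=\log\det\Sigma(t)-\frac rn\sum_it_i$. We show that $f$ is bounded below.

Order the indices so that $t_1\ge\dots\ge t_n$. Let $i_s$ be the first index at which the vectors span dimension $s$. Balance gives $i_s-1\le(s-1)n/r$. Thus $t_{i_s}$ is at least the average of $x\mapsto t_{\lfloor x\rfloor+1}$ over $[(s-1)n/r,sn/r)$. Summing gives $\sum_st_{i_s}\ge\frac rn\sum_it_i$. By Cauchy–Binet, $f(t)\ge\log\big(\det(u_{i_1},\dots,u_{i_r})^2\big)$, and there are finitely many bases.

A smooth function that is bounded below has points of arbitrarily small gradient. So there is a $t$ with $e^{t_i}u_i^\top\Sigma(t)^{-1}u_i\le2r/n$ for all $i$. The vectors $\sqrt{n/r}\,e^{t_i/2}\Sigma(t)^{-1/2}u_i$ satisfy (1). ∎

The next theorem replaces the giant component. The average degree it requires does not depend on $n$.

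**Theorem 2.** *There are absolute constants $C_0,N_0$ with the following property. Let $u_1,\dots,u_n\in\mathbb R^r$ be balanced, let $N\ge\max\{r,N_0\}$, and let $np\ge C_0r\log^2N$. With probability at least $1-N^{-2}$, $G_p$ has a locked set of size at least $(1-N^{-2})n$.*

**Sums of local random matrices and their properties.** The matrix Bernstein inequality [22] would bring a factor $\log n$ into Theorem 2. We use the following inequality instead.

**Lemma 2.** *Split $\mathbb R^{nd}$ into $n$ blocks of size $d$. For each pair $e=ij$, let $A_e$ be a symmetric matrix supported on the principal submatrix of blocks $i$ and $j$. Let $\xi_e$ be independent Bernoulli$(q)$ variables. Suppose that $\|A_e\|\le b$ and $q\sum_eA_e^2\preceq vI$, and put $\Xi=\sum_e(\xi_e-q)A_e$.*

*For each $\ell\ge1$, there is a random set $B$ of blocks such that*
$$\mathbb E|B|\le4nd\,e^{-\ell},\qquad \|\Xi_{B^c}\|\le20\big(b\ell+\sqrt{v\ell}\big).$$

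*Proof.* For symmetric $T\prec0$, define
$$\Phi(T)=-\log\det(I-e^T)=\sum_{k\ge1}\frac{\operatorname{Tr}e^{kT}}k,$$
and put $\Phi=+\infty$ otherwise. With $D_y=\operatorname{diag}(y_1I_d,\dots,y_nI_d)$, let
$$\Psi(T)=\min_{y\ge0}\Big\{\sum_iy_i+\Phi(T-D_y)\Big\}.$$
The minimum is attained, because $\Phi$ is nonnegative and lower semicontinuous. At a minimizer, write $T'=T-D_y$ and $\Lambda=\nabla\Phi(T')=e^{T'}(I-e^{T'})^{-1}\succ0$. Increasing $y_i$ cannot lower the objective, so each diagonal block of $\Lambda$ has trace at most $1$. Every principal submatrix of $\Lambda$ on two blocks therefore has norm at most $2$.

Let $E$ be symmetric and supported on two blocks, with $\|E\|\le1/5$. Then $F=e^E-I$ is supported on the same blocks and $\|F\|\le1/4$. Consequently,
$$\|\Lambda^{1/2}F\Lambda^{1/2}\|\le\tfrac12,\qquad F\Lambda F\preceq2F^2.$$
For $V=e^{T'/2}e^Ee^{T'/2}$, we have
$$I-V=(I-e^{T'})^{1/2}\big(I-\Lambda^{1/2}F\Lambda^{1/2}\big)(I-e^{T'})^{1/2}\succ0.$$
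The Golden–Thompson inequality for Schatten norms [26, Section IX.3] states that $\operatorname{Tr}e^{k(T'+E)}\le\operatorname{Tr}V^k$ for all $k\ge1$. Dividing by $k$ and summing gives $\Phi(T'+E)\le-\log\det(I-V)$. Keeping the same $y$, we obtain
$$\Psi(T+E)-\Psi(T)\le-\log\det\big(I-\Lambda^{1/2}F\Lambda^{1/2}\big)\le\operatorname{Tr}\Lambda(F+2F^2)\le\operatorname{Tr}\Lambda(E+4E^2).\tag{2}$$
Here we used $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, and $(e^x-1)+2(e^x-1)^2\le x+4x^2$ for $|x|\le\frac15$.

Take $\lambda=\min\{1/(10b),\sqrt{\ell/v}\}$ and $E_e=\lambda(\xi_e-q)A_e-5\lambda^2qA_e^2$. Then $\|E_e\|\le1/5$ and $\mathbb EE_e^2\preceq\frac54\lambda^2qA_e^2$, so $\mathbb E(E_e+4E_e^2)\preceq0$. Start from $-\ell I$ and add the $E_e$ one at a time. At each step $\Lambda$ depends only on the earlier variables, so (2) yields
$$\mathbb E\,\Psi\Big(-\ell I+\sum_eE_e\Big)\le\Phi(-\ell I)\le2nd\,e^{-\ell}.$$

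Let $y$ be a minimizer for the final matrix, and delete the blocks with $y_i>1$. Their expected number is at most $2nd\,e^{-\ell}$. Since $-\ell I+\sum_eE_e\prec D_y$, on the remaining blocks we have
$$\Xi\preceq\Big(\frac{\ell+1}\lambda+5\lambda v\Big)I\preceq20\big(b\ell+\sqrt{v\ell}\big)I.$$
Repeat with $-A_e$, and take the union of the two deleted sets. ∎

**Locking most of the rows.** We now prove Theorem 2. By Lemma 1, we may assume (1). Then $P=\frac rnUU^\top$ is an orthogonal projection, and we put $Q=I-P$. Choose a large absolute constant $\kappa$, and then choose $C_0$ and $N_0$ large in terms of $\kappa$. Set
$$\ell=100\log N,\qquad K=\kappa\ell,\qquad q=Kr/n,\qquad J=\lceil\ell\rceil.$$
Since $Jq\le p$, it suffices to treat the union $G$ of independent random graphs $G^0,\dots,G^{J-1}$, each with edge probability $q$. Note that $nJq\le N^2/4$.

We will apply Lemma 2 a total of $2J+3$ times, always with $d\le2N$. We call the deleted vertices *exceptional*. By Markov's inequality, each application deletes at most $nN^{-95}$ vertices, except with probability $8N^{-4}$.

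*Step 1: properties of the graph.* We need the following sparsity property:
$$\text{every set of } s\le nN^{-7} \text{ vertices spans at most } 2s \text{ edges of } G.\tag{3}$$
By a union bound, it fails with probability at most
$$\sum_{1\le s\le nN^{-7}}\Big(\frac{en}s\Big)^s\Big(\frac{esJq}4\Big)^{2s}\le\sum_{s\ge1}(2N^{-3})^s.$$
Together with the Markov bounds, the total failure probability is at most $N^{-2}$. We show that a large locked set exists when none of these failures occurs.

The *closure* of a vertex set $B$ is obtained by repeatedly adding a vertex that has at least three neighbors in the current set. Every vertex outside the closure has at most two neighbors in it. If $|B|\le nN^{-8}$, the closure in any subgraph of $G$ has size at most $3|B|$. Otherwise, the first $2|B|+1$ additions would give $6|B|+3$ edges on $3|B|+1$ vertices, contrary to (3).

Three applications of Lemma 2 give the following, outside the exceptional vertices. Here $\xi^0$ denotes the edge indicators of $G^0$.

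- **(a)** Every degree in $G$ is at most $N^2$.
- **(b)** The sum of $u_ju_j^\top$ over the $G^0$-neighbors $j$ of a vertex is at least $\frac K2I$, even after any six terms are removed.
- **(c)** The matrix with off-diagonal blocks $(\xi^0_{ij}-q)u_ju_i^\top$ and zero diagonal blocks has norm at most $K/10$.

For (a), take $d=1$, and let $A_{ij}$ be diagonal with ones at $i$ and $j$. For (b), let $A_{ij}$ have diagonal blocks $u_ju_j^\top$ at $i$ and $u_iu_i^\top$ at $j$. For (c), let it have blocks $u_ju_i^\top$ at $(i,j)$ and $u_iu_j^\top$ at $(j,i)$. In the last two cases $b=2$ and $v=2K$, so the deviation is at most $K/10$. The mean of the sum in (b) is at least $(K-2)I$, and six terms contribute at most $12I$.

*Step 2: an approximate certificate.* Let $\theta_t=10^{-t}$ and $L_0=I$. We construct symmetric matrices $L_t$, depending only on $G^0,\dots,G^{t-1}$, with
$$\|L_t\|\le\theta_t,\qquad\|L_tU\|_{2,\infty}\le2\theta_t.\tag{4}$$
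Given $L_t$, let
$$M=L_t-QL_tQ=L_tP+PL_t-PL_tP=L_tP+PL_tQ.$$
The last two expressions, with (1) and (4), give
$$|M_{ij}|\le8\theta_t\,r/n,\qquad|M_i|\le4\theta_t\sqrt{r/n}.\tag{5}$$
Let $\Xi_t$ have zero diagonal and off-diagonal entries $(1-\xi^t_{ij}/q)M_{ij}$. Then $W_t=M-\Xi_t$ is supported on the diagonal and the edges of $G^t$.

We apply Lemma 2 twice, conditionally on the earlier graphs. First we apply it to $\Xi_t$, with $b=8\theta_t/K$ and $v=16\theta_t^2/K$. Then we apply it to the block diagonal matrix whose $i$-th block is $\left(\begin{smallmatrix}0&w_i^\top\\ w_i&0\end{smallmatrix}\right)$, where $w_i=(\Xi_tU)_i$, with $b=12\theta_t/K$ and $v=32\theta_t^2/K$. Outside the two exceptional sets, $\Xi_t$ has norm at most $\theta_t/10$, and $|w_i|\le\theta_t/10$.

Suppose that $|D|\le nN^{-90}$, and that such a nonexceptional $i$ has at most two $G^t$-neighbors in $D$. By (5),
$$\Big|\sum_{j\notin D}(\Xi_t)_{ij}u_j\Big|\le\frac{\theta_t}{10}+12\theta_t\frac rn\Big(|D|+\frac2q\Big)\le\frac{\theta_t}5.\tag{6}$$
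Let $D_t$ be the closure in $G^t$ of the union of the two exceptional sets. Define $L_{t+1}$ by setting the rows and columns of $\Xi_t$ in $D_t$ to zero. If $|D_t|>6nN^{-95}$, set $L_{t+1}=0$ instead; this happens only on a failure event already counted. By (6), property (4) holds at $t+1$.

Let $S$ be the complement of the closure in $G$ of all the exceptional sets and all the $D_t$. Then $|S^c|\le nN^{-90}$, and each vertex of $S$ has at most two neighbors outside $S$. **We will show that $S$ is locked.**

On $S\times S$, we have $W_t=L_t-L_{t+1}-QL_tQ$. Summing over $t$,
$$\Omega:=\Big(I-\sum_{t<J}W_t\Big)_S=\Omega^\circ_S,\qquad\text{where}\quad\Omega^\circ=Q+\sum_{t=1}^{J-1}QL_tQ+L_J.$$
Thus $\Omega$ is supported on observed positions. Moreover,
$$\|\Omega-Q_S\|\le\tfrac19,\qquad\|\Omega U_S\|_F\le\sqrt n\,N^{-44},\qquad\|\Omega U_S\|_{2,\infty}\le7.\tag{7}$$
The first bound follows from (4). For the second, use $\Omega^\circ U=L_JU$, $\|\Omega^\circ\|\le10/9$ and $\|U_{S^c}\|_F^2\le2nN^{-90}$. For the third, (5) and (6) with $D=S^c$ bound each row by $\sqrt2+\sum_t(4\theta_t+\theta_t/5)$.

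*Step 3: correcting a residual on few rows.* For the rest of this proof, all matrices are restricted to $S$, and $G[S]$ is the induced graph.

**Lemma 3.** *Suppose that $R\in\mathbb R^{S\times r}$ has at most $nN^{-10}$ nonzero rows. Then there is a symmetric $W$, supported on the edges of $G[S]$, such that $R'=R-WU_S$ satisfies*
$$\|W\|\le\tfrac1{100}\|R\|_{2,\infty},\qquad\|R'\|_{2,\infty}\le\tfrac12\|R\|_{2,\infty},\qquad\|R'\|_F\le\tfrac12\|R\|_F.$$

*Proof.* By (a), the nonzero rows and their neighbors form a set of size at most $nN^{-7}$. By (3), every nonempty subset of it induces a graph with a vertex of degree at most four. We may therefore order this set so that each vertex has at most four earlier neighbors.

By (b), each nonzero row can be written as $R_i=\sum_jT_{ij}u_j$, using only later neighbors $j\in S$, with $\sum_jT_{ij}^2\le2|R_i|^2/K$. Set all other entries of $T$ to zero. Each column of $T$ has at most four nonzero entries, so Cauchy–Schwarz gives $\|T\|^2\le8\|R\|_{2,\infty}^2/K$.

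Take $W=T+T^\top$. Then $R'=-T^\top U_S$, and hence
$$\|R'\|_{2,\infty}\le8K^{-1/2}\|R\|_{2,\infty},\qquad\|R'\|_F\le4K^{-1/2}\|R\|_F.$$
The claims follow since $K$ is large. ∎

Start with $R^0=\Omega U_S$. At stage $t$, set aside the rows of $R^t$ whose norm is at most $2^{-t}N^{-30}$. Apply Lemma 3 to the rest, and call the new residual $R^{t+1}$. By (7) and induction,
$$\|R^t\|_F\le2^{-t}\sqrt n\,N^{-44},\qquad\|R^t\|_{2,\infty}\le7\cdot2^{-t}.$$
At most $nN^{-28}$ rows exceed the threshold at each stage, so the lemma always applies.

The corrections have total norm at most $14/100$. Subtract them all from $\Omega$, and call the result $\widehat\Omega$. It is supported on observed positions, and $\widehat\Omega U_S$ is the sum of the parts set aside. Therefore
$$\|\widehat\Omega-Q_S\|\le\tfrac12,\qquad\|\widehat\Omega U_S\|_{2,\infty}\le2N^{-30}.\tag{8}$$

*Step 4: an $\ell_1$ inequality on the tangent space.* The residual in (8) need not vanish as $n\to\infty$. The next lemma shows that it is nevertheless small enough.

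**Lemma 4.** *Let $H=hU_S^\top+U_Sh^\top$ with $h\in\mathbb R^{S\times r}$, and put $a=\sum_{ij\in G[S]}|H_{ij}|$. Then $h$ can be chosen, without changing $H$, so that $\|h\|_{2,1}\le N^6a$.*

*Proof.* At most $nN^{-11}$ edges have $|H_{ij}|>aN^{11}/n$. Let $B$ be the closure in $G[S]$ of their endpoints, and let $S'=S\setminus B$. Then $|B|\le nN^{-10}$, and each vertex of $S'$ has at most four neighbors outside $S'$.

Subtracting $U_S\Theta$ from $h$, with $\Theta$ skew-symmetric, does not change $H$. Choose $\Theta$ to minimize $\|h_{S'}\|_F$. The optimality condition says that $\Gamma=\sum_{i\in S'}u_ih_i^\top$ is symmetric, so $\operatorname{Tr}\Gamma^2\ge0$. With all indices in $S'$, and ordered pairs on the right,
$$\sum_{ij\in G^0[S']}H_{ij}^2=\sum_{i\ne j}\xi^0_{ij}\langle h_i,u_j\rangle^2+\sum_{i\ne j}(\xi^0_{ij}-q)\langle h_i,u_j\rangle\langle u_i,h_j\rangle+q\operatorname{Tr}\Gamma^2-q\sum_i\langle h_i,u_i\rangle^2.$$
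By (b) and (c), the right side is at least $(K/2-K/10-2)\|h_{S'}\|_F^2\ge\|h_{S'}\|_F^2$. The left side is at most $a^2N^{11}/n$. Hence $\|h_{S'}\|_{2,1}\le aN^{11/2}$.

To treat $B$, apply Lemma 3 with $R_i=h_i/|h_i|$ for those $i\in B$ with $h_i\ne0$, and $R_i=0$ otherwise. This gives
$$\sum_{i\in B}|h_i|=\langle R,h\rangle=\sum_{ij\in G[S]}W_{ij}H_{ij}+\langle R',h\rangle\le a+\tfrac12\|h\|_{2,1}.$$
Adding the two bounds yields $\|h\|_{2,1}\le2a(N^{11/2}+1)\le N^6a$. ∎

*Step 5: positivity.* Let $Z$ be admissible, and let $\Pi$ be the orthogonal projection onto $\ker U_S^\top$. Then $Y=\Pi Z_S\Pi\succeq0$, and $H=Z_S-Y$ has the form in Lemma 4. On the edges, $|H_{ij}|=|Y_{ij}|\le(Y_{ii}+Y_{jj})/2$. Property (a) therefore gives $a\le N^2\operatorname{Tr}Y$.

Since $YU_S=0$, we have $\langle Q_S,Y\rangle=\operatorname{Tr}Y$. The supports of $\widehat\Omega$ and $Z_S$ are disjoint, so (8) and Lemma 4 give
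$$0=\langle\widehat\Omega,Y\rangle+2\langle\widehat\Omega U_S,h\rangle\ge\big(\tfrac12-4N^{-22}\big)\operatorname{Tr}Y.$$
Thus $Y=0$. It follows that $a=0$, then $h=0$, and finally $Z_S=0$. This proves Theorem 2. ∎

**From most rows to all rows.** General position allows a locked set to grow by trilateration.

**Lemma 5.** *Let $X^\star$ be in general position. If $S$ is locked and $i\notin S$ has $r$ neighbors in $S$, then $S\cup\{i\}$ is locked.*

*Proof.* The vectors of these neighbors form a basis. So there is an $x\in\ker U^\top$ with $x_i=1$, supported on $i$ and these neighbors. If $Z$ is admissible, then $x^\top Zx=0$. The quadratic form of $Z$ is nonnegative on $\ker U^\top$, so $Zx$ is orthogonal to this kernel. Hence $Zx=Uw$ for some $w\in\mathbb R^r$.

For $j\in S$, we have $(Zx)_j=Z_{ji}$. This vanishes at the $r$ neighbors, which forces $w=0$. Thus $Z_{ji}=0$ for all $j\in S$. ∎

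*Proof of Theorem 1.* Suppose that $i$ has fewer than $r$ neighbors. Take a hyperplane spanned by $r-1$ of the other vectors, including those of all its neighbors, and reflect $u_i$ in it. This preserves the observed entries. It changes the Gram matrix, because $u_i$ lies outside the hyperplane and the other vectors span $\mathbb R^r$. Hence $p_{\rm deg}\le p_{\rm rank}\le p_{\rm psd}$ always.

For the upper bound, let $C_1=\max\{C_0,1000\}$ and
$$\Delta=\max\{0.9\log n,\ C_1r\log^2(2r)\},\qquad p_-=\Delta/n,\qquad p_+=3\Delta/n.$$
Then $r\le\Delta/200$. Taking $C=3C_1$, we may assume $p_+\le1$, since otherwise the bounds are trivial. Apply Theorem 2 with $N=\max\{r,\log\log n\}$. With high probability, $G_{p_-}$ has a locked set that misses at most $10^{-4}n$ vertices.

Call a vertex *light* if its degree in $G_{p_-}$ is below $\Delta/100$, and *heavy* otherwise. With high probability, $G_{p_+}$ has the following properties.

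1. Its minimum degree is at least $r$.
2. No two light vertices are within distance two.
3. Every set of $1\le s\le10^{-4}n$ vertices spans fewer than $s\Delta/400$ edges.

Indeed, Chernoff's bound shows that the first fails with probability at most $ne^{-2\Delta}$. For the second, fix a path of length one or two. Each endpoint independently has fewer than $\Delta/100$ neighbors off the path in $G_{p_-}$ with probability at most $e^{-0.9\Delta}$. The failure probability is thus $O(n\Delta^2e^{-1.8\Delta})$. For the third, it is at most
$$\sum_{1\le s\le10^{-4}n}\Big[\frac{en}s\Big(\frac{600es}n\Big)^{\Delta/400}\Big]^s.$$
All three quantities tend to zero.

Now let $p=\max\{p_-,p_{\rm deg}\}$, which is at most $p_+$ by property 1. Enlarge the locked set in $G_p$ by Lemma 5 for as long as possible, and let $B$ be its complement. Each vertex of $B$ has at most $r-1$ neighbors outside $B$.

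By property 2, a heavy vertex of $B$ has at most one light neighbor. It therefore has at least $\Delta/100-r\ge\Delta/200$ heavy neighbors in $B$. This contradicts property 3, unless $B$ has no heavy vertices. So all vertices of $B$ are light, and no two are adjacent. Each then has degree at most $r-1$, which is impossible as $p\ge p_{\rm deg}$. Thus $B$ is empty, the whole index set is locked, and $p_{\rm psd}\le\max\{p_-,p_{\rm deg}\}\le p_+$.

Finally, with high probability there are isolated vertices at time $0.9\log n/n$ [27], so $p_{\rm deg}$ exceeds that value. For small $c$, the last hypothesis of the theorem gives $Cr\log^2(2r)\le0.9\log n$. All the claims follow. ∎

**Remark 1.** Incoherence cannot replace general position. Let $X^\star$ be block diagonal, with $r$ equal blocks of ones. It is perfectly incoherent, yet by Section 2 each block must be connected. For fixed $r$, this needs $np\ge(1-o(1))\,r\log n$.

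**Remark 2.** The range of ranks in which all three times agree is optimal up to the factor $(\log\log n)^2$. If $\log n\ll r\le n/2$, only $(1+o(1))nr/2$ entries are known at time $p_{\rm deg}$. A generic rank-$r$ matrix has $nr-\binom r2\ge3nr/4$ parameters.

## 4 Consequences

We give two further uses of locked sets. Section 4.1 drops general position, and Section 4.2 replaces inner products by distances.

### 4.1 Beyond general position: arbitrary PSD matrices

An arbitrary low-rank matrix cannot be recovered in full from a sparse sample, since information may be hidden in a few rows. We show that all the other rows can be recovered.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $X^\star$ be any PSD matrix of rank $r\ge1$, let $0<\varepsilon\le1/2$, and suppose that*
$$np\ge C\,\frac r\varepsilon\log^2\frac r\varepsilon.$$
*With probability at least $1-\varepsilon$, there is a set $S$ with $|S|\ge(1-\varepsilon)n$ such that $X_S=X^\star_S$ for every $X\in\mathcal F(G_p)$.*

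*Proof.* Rows with $u_i=0$ vanish in every feasible $X$. We divide the other indices into classes. While more than $\varepsilon n/2$ of them are unassigned, choose a nonzero subspace that maximizes the number of unassigned vectors per dimension. Make these vectors a new class.

By maximality, class $\alpha$ spans its subspace and is balanced there. Its size $n_\alpha$ and dimension $r_\alpha$ satisfy $n_\alpha/r_\alpha\ge\varepsilon n/(2r)$. In particular, there are at most $2r/\varepsilon$ classes.

Couple $G_p$ to contain two independent graphs $G',G''$ with edge probability $p/2$. Apply Theorem 2 to each class in $G'$, with $N=N_0r/\varepsilon$. With probability at least $1-\varepsilon/2$, each class has a locked subset $S_\alpha$ that misses at most $n_\alpha/N^2$ of its indices. In the normalization (1) for that class,
$$\sum_{i\in S_\alpha}u_iu_i^\top\succeq\frac{n_\alpha}{2r_\alpha}I.$$

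Write a feasible $X$ as the Gram matrix of vectors $v_i$. Since $X_{S_\alpha}=X^\star_{S_\alpha}$, the vector $v_i$ is a linear function of the original $u_i$ on $S_\alpha$. So $X-X^\star$ is a bilinear form in $(u_i,u_j)$ on each block $S_\alpha\times S_\beta$. It vanishes there if the tensors $u_i\otimes u_j$, over the edges of $G''$ in that block, span the tensor product of the two subspaces. This condition is unchanged by normalization.

The matrix Chernoff bound [22] says that a sum of independent PSD $d\times d$ matrices of norm at most $b$, with mean at least $\nu I$, is singular with probability at most $de^{-\nu/(8b)}$. Apply it, conditionally on $G'$, to the outer products of the normalized tensors. Here $d\le r^2$, $b=4$, and
$$\nu=\frac{p\,\varepsilon^2n^2}{32r^2}\ge\frac C{32}\log^2\frac r\varepsilon,$$
since $\varepsilon n\ge r$. For large $C$, a union bound over pairs of classes gives failure probability at most $\varepsilon/2$.

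Let $S$ consist of the zero rows and all the $S_\alpha$. It misses at most $\varepsilon n/2+n/N^2\le\varepsilon n$ indices. ∎

### 4.2 Beyond inner products: distance geometry

A graph on points $z_1,\dots,z_n\in\mathbb R^d$ is *universally rigid* if every configuration with the same edge lengths, in any dimension, has the same pairwise distances. This is the condition under which semidefinite programming localizes a sensor network exactly [18].

**Corollary 1.** *Let $d+1\le c\log n/(\log\log n)^2$. Fix any $n$ points in $\mathbb R^d$, every $d+1$ of which are affinely independent. With high probability, $G_p$ becomes universally rigid on these points exactly when its minimum degree reaches $d+1$.*

*Proof.* Take $u_i=(z_i,1)$ and $r=d+1$. Suppose that points $w_i$ have the same edge lengths, and put $Z_{ij}=|z_i-z_j|^2-|w_i-w_j|^2$. If $U^\top x=0$, then $x^\top Zx=2\,|\sum_ix_iw_i|^2\ge0$, so $Z$ is admissible. The proof of Theorem 1 locks the whole index set at time $p_{\rm deg}$, which gives $Z=0$.

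Before that time, some point has at most $d$ neighbors. Reflect it in a hyperplane through $d$ other points that include those neighbors. This preserves the edge lengths and changes some distance. ∎

## 5 Conclusion

For PSD matrices in general position, with known diagonal and rank up to almost $\log n$, positivity identifies the matrix as early as knowledge of the rank does. From that time on, any sequence of PSD iterates whose residual tends to zero converges to the ground truth, because the diagonal keeps the sequence bounded. An implicit low-rank bias cannot save a single entry in this model.

Two questions remain open. We do not know whether the factor $\log^2(2r)$ can be removed, which would give the optimal order $n(r+\log n)$ at every rank. Also, our results are noiseless. Stability bounds would have to depend on a quantitative form of general position.
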